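# On the Linear Relaxation of Random Multidimensional Assignment Problems in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal cost of a random axial Multidimensional Assignment Problem (MAP), with $d$ dimensions of $n$ elements, has been estimated by $n$ times the $\alpha$-th smallest cost on a level of its index tree, with $\alpha$ exponential in $d$. We determine which order statistic gives the optimum of the linear relaxation. Our results hold for independent costs as $d\to\infty$, uniformly in $n\ge2$. For exponential costs of mean one, or uniform costs on $[0,1]$, the relaxed optimum is asymptotic to $\kappa\,d(n-1)n^{1-d}$, with an explicit constant $\kappa=0.8014\ldots$. This corresponds to $\alpha\sim\kappa\,d(1-1/n)$. For standard normal costs the answer is $\alpha\sim d(1-1/n)/e$. We also find how the weight of the optimal fractional solution is distributed over the ranks within the levels.

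**Keywords:** Multidimensional Assignment, Linear Relaxation, Order Statistics, Asymptotic Results.

## 1 Introduction

The axial multidimensional assignment problem (MAP) asks for $n$ tuples of least total cost that use every element of each of $d$ sets of size $n$ exactly once. Writing $[n]=\{1,\dots,n\}$, it is the integer program

$$
\begin{aligned}
\min\quad&\sum_{\tau\in[n]^d}c_\tau x_\tau\\
\text{s.t.}\quad&\sum_{\tau:\ \tau(j)=k}x_\tau=1\qquad\text{for all } j\in[d],\ k\in[n],\\
&x_\tau\in\{0,1\}\qquad\text{for all }\tau\in[n]^d .
\end{aligned}
$$

Its *linear relaxation* replaces the last condition by $x_\tau\ge0$. We denote the two optimal values by $z$ and $z_{LP}$, and we take the costs to be independent and identically distributed.

In Pierskalla's *index tree* [1], level $k$ lists the $n^{d-1}$ tuples with $\tau(1)=k$, which are called its nodes. A feasible solution, integer or fractional, places total weight one on each level. We write $X_{(\alpha)}$ for the $\alpha$-th smallest cost on a level.

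### 1.1 Applications

The MAP models scheduling with several resources and data association in multitarget tracking. In tracking, $d$ is the number of scans or sensors and $n$ is the number of targets. The problem is NP-hard for $d\ge3$, and algorithms for it draw their lower bounds from linear and Lagrangian relaxations [2, 3]. It is therefore useful to know what the linear relaxation returns on a typical instance, and which nodes it uses.

### 1.2 Objectives

Grundel, Oliveira and Pardalos [4] estimated $E z$ from above by $nE[X_{(\alpha)}]$, with $\alpha=\lceil n^{d-1}/(n!)^{(d-1)/n}\rceil$. This is the number of nodes to keep on each level for the expected number of surviving integer solutions to reach one. They considered exponential, uniform and normal costs, and let either $n$ or $d$ grow. We ask the following question.

*For which $\alpha$ does $nE[X_{(\alpha)}]$ give the value of the relaxation, and how much of the relaxed solution lies on the $\alpha$ cheapest nodes of each level?*

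Later work has mostly concerned the integer problem. Krokhmal, Grundel and Pardalos [5] treated more general distributions. Martin, Mézard and Rivoire [6] gave a cavity prediction for fixed $d$, and Frankston, Kahn, Narayanan and Park [7] proved that $Ez=\Theta(n^{2-d})$ for fixed $d$ and exponential costs. For $d=2$ the relaxation is exact, and Aldous [8] found the limit $\pi^2/6$ and the law $2^{-k}$ of the ranks. Krivelevich [9] and Devlin and Kahn [10] studied the existence of fractional solutions in sparse random hypergraphs.

For the relaxed cost in high dimension, the best bounds that we know with exponential costs are

$$
n^{2-d}\ \le\ Ez_{LP}\ \le\ \bigl(d(n-1)+1\bigr)\,n^{1-d}. \tag{1}
$$

The lower bound is the sum of the level minima. The upper bound follows from the inequality of Dyer, Frieze and McDiarmid [11], which extends a bound of Karp [12]. The two sides differ by a factor of order $d$. Results on $z$ cannot close this gap, because a union bound gives $Ez\ge\frac n{n+1}(n!)^{-(d-2)/n}$, which is larger by a factor exponential in $d$.

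We determine the asymptotic value. Let $g$ be a standard normal variable with distribution function $\Phi$ and density $\varphi$, and put

$$
\psi_k(u)=E(g+u)_+^k,\qquad D=d(1-1/n).
$$

Let $w(\alpha)$ be the fraction of its total weight that the optimal relaxed solution places on the $\alpha$ cheapest nodes of each level.

**Theorem 1.1** *Let $\theta=0.6388\ldots$ be the unique positive root of $\theta^3\Phi(\theta)=(1-\theta^2)\varphi(\theta)$, and let*

$$
\kappa=\max_{u>0}\frac{3u}{\psi_3(u)}=\frac1{\psi_2(\theta)}=0.8014\ldots
$$

*Suppose that the costs are independent and either exponential with mean 1 or uniform on $[0,1]$. Then, as $d\to\infty$, uniformly in $n\ge2$,*

$$
E\left|\frac{z_{LP}}{d(n-1)n^{1-d}}-\kappa\right|\to0 ,
$$

*and $Ez_{LP}\sim nE[X_{(\lceil\kappa D\rceil)}]$. For each fixed $t>0$, $w(\lceil tD\rceil)\to1-\kappa\,\psi_2(\theta-\theta t/\kappa)$ in probability.*

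**Theorem 1.2** *Suppose that the costs are independent standard normal variables. Then, as $d\to\infty$, uniformly in $n\ge2$,*

$$
E\left|z_{LP}-n\,\Phi^{-1}\!\left(\frac{d(n-1)}{e\,n^d}\right)\right|=o\!\left(\frac n{\sqrt{d\ln n}}\right).
$$

*For fixed $t>0$, the relation $Ez_{LP}=nE[X_{(\lceil tD\rceil)}]+o(n/\sqrt{d\ln n})$ holds if and only if $t=1/e$. For each fixed $t>0$, $w(\lceil tD\rceil)\to\int_0^tE(\sqrt2\,g-1-\ln s)_+\,ds$ in probability.*

Thus the upper bound in (1) has the right order and is too large by the factor $1/\kappa$. The uniformity covers both a fixed $n$ and the case in which $n\to\infty$ before $d$.

The proofs compare a penalized relaxation with one whose constraint matrix is Gaussian. The Gaussian computation is a form of Gardner's capacity formula [13], carried out with Gordon's inequality [14] in the manner of Stojnic [15] and of Thrampoulidis, Oymak and Hassibi [16]. Comparison theorems are known for matrices with independent entries [17, 18], and linear programs with such matrices are studied in [19]. Our matrix has dependent entries and may be arbitrarily sparse. When $n$ is very large, some elements belong to no cheap tuple at all. Most of the work lies in making the comparison uniform in $n$ and in removing the penalty.

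Section 2 analyzes the penalized problem. Section 3 derives matching bounds for a general class of costs. Sections 4 and 5 prove Theorems 1.1 and 1.2, and Section 6 concludes.

## 2 A Penalized Version of the Relaxation

Throughout, $d\to\infty$ and $n=n(d)\ge2$ is an arbitrary sequence, which gives the uniformity. We abbreviate "with probability tending to one" to w.h.p. The Euclidean norm is $|\cdot|$, and $u_-=\max(-u,0)$. Put $m=d(n-1)=nD$, and note that $d/2\le D\le d$.

An *element* is a pair $v=(j,k)\in[d]\times[n]$. Let $W$ be the $m$-dimensional space of vectors $(y_{jk})$ with $\sum_ky_{jk}=0$ for every $j$. To a tuple $\tau$ we attach the unit vector $a(\tau)\in W$ given by

$$
a(\tau)_{jk}=D^{-1/2}\bigl(\mathbf 1\{\tau(j)=k\}-1/n\bigr).
$$

For $y\in W$ we have $\langle y,a(\tau)\rangle=D^{-1/2}\sum_jy_{j,\tau(j)}$. If $\tau$ is uniform, the $d$ *blocks* of $a(\tau)$, one for each $j$, are independent and centered. The covariance of $a(\tau)$ is then $1/m$ times the identity of $W$.

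Let $s_1<s_2<\cdots$ be a Poisson process of rate $m$, marked with independent uniform tuples $\tau_i$. The first arrival times $S_\tau$ of the different tuples are independent exponential variables of rate $p=m/n^d$. Write $a_i=a(\tau_i)$ and $Ax=\sum_ix_ia_i$. The *load* of an element $v$ is the total weight of the tuples containing it, and it equals

$$
L_v(x)=\frac1n\sum_ix_i+\sqrt D\,(Ax)_v. \tag{2}
$$

Let $\mathcal X$ be the set of finitely supported $x\ge0$ with $\sum_ix_i=m$ and $Ax=0$. For $x\in\mathcal X$ every load equals $D$, so $x_i\le D$. Define

$$
V(h)=\inf_{x\in\mathcal X}\ \frac1m\sum_ih(s_i)x_i .
$$

If $h$ is increasing, then $nV(h)$ is the relaxed optimum of the MAP with costs $h(S_\tau)$.

**Definition 2.1** *A sequence of continuous functions $h_d$ on $(0,\infty)$ is admissible with limit $h$ if $h_d\to h$ uniformly on compact sets and, for some constant $B\ge1$,*

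$$
B^{-1}\ln s-B\le h_d(s)\le Bs\quad(s\ge1),\qquad |h_d(s)|\le B(1+|\ln s|)\quad(s\le1).
$$

Fix such a sequence, and for $\sigma>0$ let

$$
J(\mu,\sigma)=\int_0^\infty\psi_2\!\left(\frac{\mu-h(s)}\sigma\right)ds .
$$

The growth conditions make $J$ finite and allow differentiation under the integral. As a function of $\mu$ it increases strictly from $0$ to $\infty$. Let $\mu_h(\sigma)$ be the solution of $J=1$, and put

$$
\kappa(h)=\sup_{\sigma>0}\mu_h(\sigma).
$$

Since $\psi_2(0)=1/2$, we have $\kappa(h)\le\max_{[1,3]}h<\infty$. Also $\kappa(h)\ge\inf h$, because $J(\mu,\sigma)\to0$ as $\sigma\to0$ when $\mu<\inf h$.

Now fix $\mu\in\mathbb R$, $K,T\ge1$ and $\lambda>0$. Put $q_i=h_d(s_i)-\mu$ and $I=\{i:1/T\le s_i\le T\}$. For a matrix $A$ with columns $a_i\in W$, $i\in I$, the penalized problem is

$$
P(A)=\min_{x\in[0,K]^I}H(x),\qquad H(x)=\langle q,x\rangle+\frac\lambda2|Ax|^2 .
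$$

On $I$ we have $|q_i|\le Q$, where $Q$ depends only on $B,\mu,T$. Also $M=|I|\le2Tm$ w.h.p. In Propositions 2.3 and 2.4 we condition on times $(s_i)$ for which this holds.

Let $x^\circ$ be a minimizer and call $r=Ax^\circ$ the *residual*. First-order optimality gives

$$
H(x)-P\ge\tfrac\lambda2|Ax-r|^2\qquad\text{for }x\in[0,K]^I, \tag{3}
$$

so $r$ is unique. Since $P\le H(0)=0$, we have $\lambda|r|^2\le2QKM$. Let $P^{(i)}$ and $r^{(i)}$ be the value and the residual when column $i$ is deleted.

**Proposition 2.2** *For every matrix and every $i\in I$,*

$$
0\le P^{(i)}-P\le K\bigl(q_i+\lambda\langle r^{(i)},a_i\rangle\bigr)_-,\qquad\langle r-r^{(i)},a_i\rangle\ge0,\qquad|r-r^{(i)}|\le K|a_i| .
$$

**Proof:** Let $x'$ minimize $H$ subject to $x'_i=0$. Convexity and optimality in the other coordinates give $H(x^\circ)\ge H(x')+x_i^\circ\,\partial_iH(x')$, which proves the first claim. For $l\ne i$, the optimality of both points gives $(\partial_lH(x^\circ)-\partial_lH(x'))(x_l^\circ-x'_l)\le0$. The sum of these products over all $l$, including $i$, is $\lambda|r-r^{(i)}|^2$. Hence $|r-r^{(i)}|^2\le x_i^\circ\langle r-r^{(i)},a_i\rangle$, and the other two claims follow. □

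We next smooth the minimum. For $\beta>0$ and the grid $\Gamma=\{0,K/l,\dots,K\}^I$, let

$$
F(A)=-\beta^{-1}\ln\sum_{x\in\Gamma}e^{-\beta H(x)},
$$

and let $\langle\cdot\rangle_H$ be the average over $\Gamma$ with weights proportional to $e^{-\beta H}$. Rounding the coordinates of $x^\circ$ to the grid independently and without bias shows that

$$
P-\frac{M\ln(l+1)}\beta\ \le\ F\ \le\ P+\frac{\lambda K^2}{8l^2}\sum_{i\in I}|a_i|^2. \tag{4}
$$

From now on $A$ has the columns $a(\tau_i)$. Let $G$ be an independent matrix whose columns are independent centered Gaussian vectors with the same covariance. Put $A_t=\sqrt t\,A+\sqrt{1-t}\,G$. The following bound is the reason that the comparison is uniform in $n$.

**Proposition 2.3** *Let $\tilde A=A_t$, except that one block of one column of $\sqrt t\,A$ may be replaced by a fixed vector with sum zero and norm at most 1. Form $H$ from $\tilde A$. Then $E\langle\cosh(\tilde Ax)_v\rangle_H\le C$ for every element $v$, where $C$ depends only on $K$ and $T$. The residual of $A$ also satisfies $E\cosh r_v\le C$.*

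**Proof:** Let $v'\ne v$ be an element of the same dimension. Put $\delta_i=\tilde A_{vi}-\tilde A_{v'i}$ and $\Delta(x)=\sum_i\delta_ix_i$. The identity $y^2+y'^2=\frac12(y+y')^2+\frac12(y-y')^2$ gives

$$
H=H_0+\lambda\Delta^2/4,
$$

where $H_0$ does not change if the entries $v$ and $v'$ of any single column are exchanged. Now $\cosh\Delta$ increases with $|\Delta|$, while $e^{-\beta\lambda\Delta^2/4}$ decreases. Chebyshev's association inequality therefore yields $\langle\cosh\Delta\rangle_H\le\langle\cosh\Delta\rangle_{H_0}$.

The exchange reverses the sign of $\delta_i$, and it preserves the law of every unmodified column. Average over independent exchanges in those columns. Since $E\cosh(u+Y)=\cosh u\,E\cosh Y$ for symmetric $Y$, we obtain

$$
E\langle\cosh\Delta\rangle_{H_0}\le\prod_{i\in I}E\cosh(K\delta_i).
$$

In an unmodified column, $\delta_i$ is a sum of two independent variables. One equals $\pm\sqrt{t/D}$ with probability $1/n$ each and is otherwise zero. The other is centered normal with variance at most $2/m$. The corresponding factor is at most $\exp(C_K/m)$. The modified column contributes a factor at most $C_K$. As $M\le2Tm$, the product is bounded.

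Since $\tilde Ax\in W$, the number $(\tilde Ax)_v$ is the average of $(\tilde Ax)_v-(\tilde Ax)_{v'}$ over all $v'$ in its dimension. Jensen's inequality gives the first claim. For the second, take $t=1$, let $\beta\to\infty$ and then $l\to\infty$, and use (3) and Fatou's lemma. □

**Proposition 2.4** *We have $E|P(A)-P(G)|=o(m)$, uniformly over the times conditioned on.*

**Proof:** For either matrix, $E\langle r^{(i)},a_i\rangle^2=E|r^{(i)}|^2/m=O(1)$. The Efron–Stein inequality and Proposition 2.2 give $\operatorname{Var}P\le\sum_iE(P^{(i)}-P)^2=O(m)$. By (4), it remains to prove that $EF(A)-EF(G)=o(m)$ for fixed $\beta$ and $l$. We interpolate as in [20].

The derivative of $EF(A_t)$ is a sum of $Md$ terms, one for each block of each column. Consider block $j$ of column $i$ of $A$. Call it $\xi$, and let $\xi'$ be an independent copy. Let $f(\zeta)$ be the value of $F(A_t)$ when $\sqrt t\,\xi$ is replaced by $\zeta$. The random function $f$ is independent of $\xi$ and $\xi'$. After Gaussian integration by parts, the term in question is

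$$
\tfrac12E\Bigl[t^{-1/2}f'(\sqrt t\,\xi)[\xi]-f''(\sqrt t\,\xi)[\xi',\xi']\Bigr].
$$

We have $Ef'(0)[\xi]=0$ and $Ef''(0)[\xi,\xi]=Ef''(0)[\xi',\xi']$. By Taylor's formula, the absolute value of the term is at most

$$
\sup_{0\le\eta\le1}E\bigl|f'''(\eta\xi)[\xi,\xi,\xi]\bigr|+\sup_{0\le\eta\le1}E\bigl|f'''(\eta\xi)[\xi,\xi',\xi']\bigr|. \tag{5}
$$

Condition on $\xi$ and $\xi'$, and let $v$ and $v'$ be the elements that they select. Let $\tilde A$ be the matrix with $\eta\xi$ in place of $\sqrt t\,\xi$. The derivative of $H$ in the direction $\xi$ is $\lambda x_i(\tilde Ax)_v/\sqrt D$, and similarly for $\xi'$. The second derivatives in these directions are at most $\lambda K^2/D$ in absolute value, and the third derivatives vanish.

A third derivative of $f$ is a linear combination of a third cumulant of first derivatives of $H$ and of covariances between first and second derivatives. It is therefore bounded by

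$$
CD^{-3/2}\bigl\langle1+|(\tilde Ax)_v|^3+|(\tilde Ax)_{v'}|^3\bigr\rangle_H ,
$$

with $C=C(\beta,\lambda,K)$. By Proposition 2.3, (5) is $O(d^{-3/2})$. Summing over the blocks gives $|EF(A)-EF(G)|=O(m/\sqrt d)$. □

For the Gaussian matrix we use the convex Gaussian min-max theorem [16, Theorem II.1 and (21)]. Let the matrix $\mathbf G$ and the vectors $\mathbf g,\mathbf g'$ have independent standard normal entries. Let $x$ and $y$ range over compact convex sets, and let $\Psi(x,y)$ be continuous, convex in $x$ and concave in $y$. Put

$$
U=\min_x\max_y\{\langle y,\mathbf Gx\rangle+\Psi\},\qquad U'=\min_x\max_y\{|x|\langle\mathbf g',y\rangle-|y|\langle\mathbf g,x\rangle+\Psi\}.
$$

Then $\Pr(U<c)\le2\Pr(U'\le c)$ and $\Pr(U>c)\le2\Pr(U'\ge c)$ for every $c$.

**Proposition 2.5**

*(a) If $J(\mu,\sigma)<1$ and $\lambda=1$, then for all fixed $K,T$ we have $P(A)\ge-\sigma^2m$ w.h.p.*

*(b) If $\mu>\kappa(h)$, there are $K,T$ and $c_0>0$ such that for every fixed $\lambda$ we have $P(A)\le-c_0m$ w.h.p.*

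**Proof:** We have $\frac\lambda2|Gx|^2=\max_{y\in W}\{\langle y,Gx\rangle-|y|^2/(2\lambda)\}$. The operator norm of $G$ is at most $2+\sqrt{2T}$ w.h.p. So w.h.p. we may restrict $y$ to $|y|\le C\sqrt m$, for any large enough constant $C$. By Proposition 2.4 and the min-max theorem, applied given the times, it suffices to prove the bounds, with a margin of order $m$, for

$$
U'=\min_x\max_y\left\{\langle q,x\rangle+\frac{|x|\langle\mathbf g',y\rangle-|y|\langle\mathbf g,x\rangle}{\sqrt m}-\frac{|y|^2}{2\lambda}\right\}.
$$

Here $|\mathbf g'|^2/m\to1$ in probability.

(a) Take $y=\sigma\sqrt m\,\mathbf g'/|\mathbf g'|$. Since $x\ge0$, the expression in braces is at least

$$
\sigma|x|\bigl(|\mathbf g'|-|(\mathbf g-q/\sigma)_+|\bigr)-\sigma^2m/2 .
$$

By the law of large numbers, $|(\mathbf g-q/\sigma)_+|^2/m$ converges to a number that is at most $J(\mu,\sigma)<1$. Hence $U'\ge-\sigma^2m/2$ w.h.p.

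(b) Choose $\mu_0\in(\kappa(h),\mu)$. By Fatou's lemma, $J(\mu_0,\sigma)\to\infty$ as $\sigma\to\infty$. The same holds as $\sigma\to0$, because $\mu_0>\inf h$. Let $\sigma$ be a minimizer, and note that $J(\mu_0,\sigma)>1$. Put

$$
Y(s,g)=\bigl(g+(\mu_0-h(s))/\sigma\bigr)_+ ,\qquad [f]=\int_0^\infty Ef(s,g)\,ds .
$$

The equation $\partial_\sigma J=0$ says that $[(h-\mu_0)Y]=0$. Thus $[gY]=[Y^2]=J(\mu_0,\sigma)>1$, and so

$$
[gY]>[Y^2]^{1/2},\qquad[(h-\mu)Y]<0 .
$$

For large $K$ and $T$, both inequalities remain true for $\tilde Y=\min(Y,K)\mathbf 1\{1/T\le s\le T\}$. Define $c_0$ by $[(h-\mu)\tilde Y]=-3c_0$, and take $x_i=\tilde Y(s_i,\mathbf g_i)$. W.h.p. $|x||\mathbf g'|\le\langle\mathbf g,x\rangle$ and $\langle q,x\rangle\le-2c_0m$. Then $U'\le-2c_0m$. □

## 3 Bounds on the Relaxed Optimal Cost

Write $V_d=V(h_d)$. For the upper bound we turn the minimizer of Proposition 2.5(b) into a feasible solution. We use the following case of the Dyer–Frieze–McDiarmid inequality [11]. *If a fixed system of $k$ linear equations has a solution $\hat x\ge0$, and the costs are independent exponential variables of mean $\nu$, then the expected minimum cost of a nonnegative solution is at most $k\nu\max_\tau\hat x_\tau$.* The next proposition supplies $\hat x$.

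**Proposition 3.1** *Let $y\in W$ satisfy $|y|^2\le2\delta^2m$ and $\max_v|y_v|\le4\delta\sqrt D$. There is a vector $\hat x$ with $0\le\hat x_\tau\le24\delta p$, $\sum_\tau\hat x_\tau=12\delta m$ and $\sum_\tau\hat x_\tau a(\tau)=y$.*

**Proof:** For a uniform tuple $\tau$, the variables $\eta_j=y_{j,\tau(j)}/\sqrt D$ are independent and centered. They satisfy $|\eta_j|\le4\delta$ and $\sum_jE\eta_j^2\le2\delta^2$. Define a martingale by $f_0=0$ and

$$
f_j=f_{j-1}+\frac{\eta_j}{p_j}\mathbf 1\{|f_{j-1}|\le4\delta\},\qquad p_j=\Pr(|f_{j-1}|\le4\delta).
$$

If $p_1,\dots,p_{j-1}\ge1/2$, then $Ef_{j-1}^2=\sum_{l<j}E\eta_l^2/p_l\le4\delta^2$, and so $p_j\ge3/4$. By induction every $p_j\ge1/2$, and hence $|f_d|\le12\delta$.

Given $\tau(j)$, every increment except the $j$-th has mean zero, so $E[f_d\mid\tau(j)]=\eta_j$. This says that $mE[f_d\,a(\tau)]=y$. Take $\hat x_\tau=p\,(12\delta+f_d(\tau))$. □

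**Proposition 3.2** *We have $\limsup EV_d\le\kappa(h)$.*

**Proof:** Fix $\mu>\kappa(h)$ and take $K,T,c_0$ from Proposition 2.5(b). Then fix $\delta>0$ and put $\lambda=4QKT/\delta^2$. W.h.p.,

$$
M\le2Tm,\qquad\langle q,x^\circ\rangle\le-c_0m,\qquad\sum_ix_i^\circ\ge c_0m/Q,\qquad|r|^2\le\delta^2m. \tag{6}
$$

Call $v$ *bad* if $|r_v|>\delta\sqrt D$. Let $N$ be the number of bad elements plus the number of $i\in I$ whose tuple contains a bad element. Given $M\le2Tm$, the number of these $M$ tuples through a fixed element has second moment $O(d^2)$. Proposition 2.3 and the Cauchy–Schwarz inequality bound the conditional mean of $N$ by $O(nd^2e^{-\delta\sqrt D/2})$. Thus w.h.p. both (6) and $N\le n/d^4$ hold.

This event depends only on the points up to time $T$. We condition on those points and first suppose that it occurs. Split the later points at random into two independent processes of rate $m/2$.

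*First correction.* Let $\ell=n^{-1}\sum_ix_i^\circ\le2KTD$. Set to zero the weight of every tuple containing a bad element. Let $Z$ consist of the bad elements and all elements of these tuples, so that $|Z|\le n/d^3$. By (2), the loads outside $Z$ are within $\delta D$ of $\ell$. The loads in $Z$ are now at most $\ell+\delta D$.

For each $v\in Z$ in turn, add $\lfloor(\ell-L_v)_+/(\delta D)\rfloor\le2KT/\delta$ tuples through $v$, each of weight $\delta D$. Take them from the first process in order of arrival. Accept a tuple only if its other elements lie outside $Z$ and in no tuple added before.

In each dimension only $O(n/d^3)$ elements are ever forbidden. So for large $d$ at least half of the tuples through $v$ are acceptable, and they arrive at rate at least $D/4$. Different $v$ draw on disjoint families of tuples, and hence on independent processes. Each added point therefore has expected time at most $T+1$ for large $d$. The total added weight is $O(n/d^2)=o(m)$.

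Call the result $\tilde x$. All its loads are within $2\delta D$ of $\ell$, and only $O(n/d^2)$ of them differ from those of $x^\circ$. For large $d$ it follows that

$$
\sum_v(L_v(\tilde x)-\ell)^2\le D|r|^2+O(n)\le2\delta^2Dm .
$$

By (2), $\sqrt D\,A\tilde x$ is the vector of loads minus their average. Hence $y=-A\tilde x$ satisfies the hypotheses of Proposition 3.1.

*Second correction.* In the second process, $\tau$ first arrives at time $T+S'_\tau$, where the $S'_\tau$ are independent exponential variables of mean $2/p$. Apply the Dyer–Frieze–McDiarmid inequality to the $m+1$ equations of Proposition 3.1. It gives a nonnegative solution $x'$, of total weight $12\delta m$, with $E\sum_\tau S'_\tau x'_\tau\le48\delta(m+1)$.

The vector $x=\tilde x+x'$ satisfies $Ax=0$, and its total weight is at least $c_0m/Q-KN\ge c_0m/(2Q)$. Let $R=\sum_{s_i>T}(Bs_i+|\mu|)x_i$. Then

$$
\langle q,x\rangle\le-c_0m+QKN+R\le R,\qquad ER\le C\delta m+o(m),
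$$

where $C$ does not depend on $\delta$. Rescaling $x$ to total weight $m$ gives $V_d\le\mu+2QR/(c_0m)$.

If the event fails, apply the same inequality to the second process with $\hat x_\tau=p$. This bounds the conditional mean of $V_d$ by $B(T+4)$, so the failure contributes $o(1)$. Finally let $\delta\to0$ and $\mu\downarrow\kappa(h)$. □

For the lower bound we need to know that a feasible solution cannot concentrate on a few cheap tuples. For $R>0$ put $N_R(x)=\sum_i\min(x_i^2/R^2,1)$.

**Proposition 3.3** *There is an absolute constant $c_1>0$ such that, for every fixed finitely supported $x$ and every $R>0$,*

$$
E\exp\bigl(-D|Ax|^2/(2R^2)\bigr)\le\exp\bigl(-c_1d\min(N_R(x),n)\bigr).
$$

**Proof:** The blocks of $\sqrt D\,Ax$ are independent and identically distributed, so it suffices to treat one block $b$. Put $t_i=x_i/R$ and $N=N_R(x)$, which we may assume positive. Let $g_1,\dots,g_n$ be independent standard normal variables, and let $\chi(t)=n^{-1}\sum_ke^{\mathrm itg_k}$. The formula for the Gaussian characteristic function gives

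$$
Ee^{-|b|^2/(2R^2)}\le E\prod_i|\chi(t_i)| .
$$

Put $f(u)=\sum_i(1-\cos t_iu)$. Since $|\chi|\le\exp(-(1-|\chi|^2)/2)$, the product is at most $e^{-\bar f/4}$, where $\bar f$ is the average of $f(g_k-g_l)$ over $k\ne l$.

Following Hoeffding [21], write $\bar f$ as an average, over systems of $n'=\lfloor n/2\rfloor$ disjoint pairs, of means of $n'$ independent terms. Jensen's inequality gives

$$
Ee^{-\bar f/4}\le\Bigl(Ee^{-f(\sqrt2g)/(4n')}\Bigr)^{n'} .
$$

The variable $f(\sqrt2g)$ has mean $\sum_i(1-e^{-t_i^2})\ge N/2$. By Minkowski's inequality its $L^2$ norm is at most $2N$. The Paley–Zygmund inequality gives $\Pr(f(\sqrt2g)\ge N/4)\ge1/64$. The last display is therefore at most

$$
\Bigl(1-\tfrac1{64}\bigl(1-e^{-N/(16n')}\bigr)\Bigr)^{n'}\le e^{-c_1\min(N,n)}.\qquad\square
$$

We make this uniform in $x$ by random rounding, which was used for a similar purpose by Livshyts [22]. For $x\in\mathcal X$ let

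$$
\Lambda(x)=\frac1m\sum_ix_i\ln(2+s_i)\ \ge\ \ln2 .
$$

**Proposition 3.4** *With probability at least $1-de^{-\sqrt d}$, every $x\in\mathcal X$ satisfies $\sum_ix_i^{4/3}\le C\Lambda(x)m$, where $C$ is an absolute constant.*

**Proof:** Let $\rho\in[2,\sqrt d]$ be a power of two. Put $R=\rho\sqrt d$ and $\omega_i=\ln\rho+2\ln(2+s_i)$. Consider the sum

$$
\sum_{x'}\exp\Bigl(c_1d\min(N_R(x'),n)-\frac{|Ax'|^2}{2\rho^2}-\frac1\rho\sum_i\omega_ix'_i\Bigr)
$$

over all finitely supported $x'$ with entries in $\{0,\rho,2\rho,\dots\}$. By Proposition 3.3 and the exponential formula for Poisson processes, its mean is at most

$$
E\prod_i(1-e^{-\omega_i})^{-1}\le\exp\Bigl(m\int_0^\infty\frac{2\,ds}{\rho(2+s)^2}\Bigr)=e^{m/\rho}.
$$

So, except with probability $e^{-m/\rho}\le e^{-\sqrt d}$, every such $x'$ satisfies

$$
c_1d\min(N_R(x'),n)\le\frac{|Ax'|^2}{2\rho^2}+\frac1\rho\sum_i\omega_ix'_i+\frac{2m}\rho. \tag{7}
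$$

Assume this for all the values of $\rho$.

Given $x\in\mathcal X$, obtain $x'$ by rounding its entries to adjacent multiples of $\rho$, independently and without bias. Since $Ax=0$ and $|a_i|=1$, the mean of $|Ax'|^2$ is $\sum_i\operatorname{Var}x'_i\le\rho m$. An entry $x_i\ge\rho$ is rounded to at least $x_i/2$, and the squares of the other entries sum to at most $\rho m$. Thus $N_R(x')\ge(N_R(x)-n/\rho)/4$ always. Averaging (7) over the rounding gives, with $\Lambda=\Lambda(x)$ and an absolute constant $C_1$,

$$
\min\bigl(N_{\rho\sqrt d}(x),n\bigr)\le C_1n\,\frac{\ln\rho+\Lambda}\rho. \tag{8}
$$

Choose a power of two $\rho_0$, with $2\le\rho_0\le C\Lambda$, such that the right side of (8) is less than $n$ for all $\rho\ge\rho_0$. The entries $x_i\le\rho_0\sqrt d$ have sum of squares at most $2\rho_0^2m$. This follows from (8) if $\rho_0\le\sqrt d$, and from $x_i\le d$ otherwise. By Hölder's inequality, they contribute at most $m^{2/3}(2\rho_0^2m)^{1/3}\le C\Lambda m$ to $\sum_ix_i^{4/3}$.

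Every other entry lies in an interval $(\rho\sqrt d,2\rho\sqrt d]$, with $\rho\in[\rho_0,\sqrt d]$ a power of two. The number of entries in this interval is bounded by (8). These entries contribute at most

$$
C\sum_\rho n(\ln d+\Lambda)\rho^{1/3}d^{2/3}\le Cn(\ln d+\Lambda)d^{5/6}\le C\Lambda m.\qquad\square
$$

**Proposition 3.5** *We have $E(\kappa(h)-V_d)_+\to0$.*

**Proof:** Fix $\mu<\kappa(h)$ and $\sigma$ with $J(\mu,\sigma)<1$. In this proof the constants $C$ depend on $B,\mu,\sigma$, but not on $K$ or $T$. Write $\operatorname{cost}(x)=m^{-1}\sum_ih_d(s_i)x_i$.

*A preliminary bound.* We have $h_d(s)\ge B^{-1}\ln(2+s)-C-B(\ln s)_-$. The variable $\Xi=m^{-1}\sum_i(\ln s_i)_-^4$ tends to $24$ in $L^2$. On the event of Proposition 3.4, the inequalities of Hölder and Young give, for all $x\in\mathcal X$,

$$
\operatorname{cost}(x)\ge\frac{\Lambda(x)}B-C-C\Lambda(x)^{3/4}\Xi^{1/4}\ge\frac{\Lambda(x)}{2B}-C(1+\Xi). \tag{9}
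$$

Outside this event we use $V_d\ge-C-(BD/m)\sum_i(\ln s_i)_-$. The right side has $L^2$ norm $O(d)$, so the exceptional event contributes $o(1)$. Hence the negative parts of the $V_d$ are uniformly integrable. It now suffices to show that $\Pr(V_d<\mu-\varepsilon)\to0$ for every $\varepsilon>0$. By (9) and Proposition 3.4, w.h.p.

$$
\sum_ix_i^{4/3}\le Cm\qquad\text{for all }x\in\mathcal X\text{ with }\operatorname{cost}(x)\le\mu. \tag{10}
$$

*An approximate dual solution.* Take $\lambda=1$, and for every $i\ge1$ put $u_i=(q_i+\langle r,a_i\rangle)_-$. For $x$ as in (10), the equation $Ax=0$ gives

$$
\operatorname{cost}(x)\ge\mu-\frac1m\sum_iu_ix_i\ge\mu-C\Bigl(\frac1m\sum_iu_i^4\Bigr)^{1/4}. \tag{11}
$$

We show that the last average is small when $K$ and $T$ are large.

For $i\in I$, optimality gives $(q_i+\langle r,a_i\rangle)x_i^\circ=-Ku_i$. Therefore $P(A)=-K\sum_{i\in I}u_i-|r|^2/2$. By Proposition 2.5(a), w.h.p.

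$$
\sum_{i\in I}u_i\le\sigma^2m/K,\qquad|r|^2\le2\sigma^2m. \tag{12}
$$

For $y\in W$ define $\Theta(y)=m^{-1}\sum_vy_v^2\exp(2B|y_v|/\sqrt D)$. The inequality $e^t\le1+t+\frac12t^2e^{|t|}$, applied in each block, gives for a uniform tuple

$$
E\exp\bigl(-2B\langle y,a(\tau)\rangle\bigr)\le\exp\bigl(2B^2\Theta(y)\bigr). \tag{13}
$$

Under (12), the coordinates with $|r_v|\le\sqrt D$ contribute at most $2\sigma^2e^{2B}$ to $\Theta(r)$. By Proposition 2.3, the others contribute $o(1)$ in probability. So the event $\mathcal G$ that (12) holds and $\Theta(r)\le2\sigma^2e^{2B}+1$ occurs w.h.p.

Put $r^{(i)}=r$ for $i\notin I$. Given the times, $r^{(i)}$ is independent of $a_i$. By Proposition 2.2,

$$
u_i\le\bigl(q_i+\langle r^{(i)},a_i\rangle\bigr)_-,\qquad|r-r^{(i)}|\le K .
$$

Separate the coordinates with $|r_v|\ge|r_v-r_v^{(i)}|$ from the rest. This gives

$$
\Theta(r^{(i)})\le4e^{4BK/\sqrt D}\bigl(\Theta(r)+K^2/m\bigr).
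$$

Thus on $\mathcal G$ we have $\Theta(r^{(i)})\le C$ for all $i$, once $d$ is large. Now (13) yields

$$
E\bigl[\mathbf 1_{\mathcal G}\exp(-2B\langle r^{(i)},a_i\rangle)\bigm|(s_l)\bigr]\le C .
$$

If $s_i\ge1$, we use $u_i+u_i^7\le C\exp(-2B(q_i+\langle r^{(i)},a_i\rangle))$ and $e^{-2Bq_i}\le Cs_i^{-2}$. If $s_i<1$, we use $u_i\le|q_i|+\langle r^{(i)},a_i\rangle_-$. In both cases

$$
E\bigl[\mathbf 1_{\mathcal G}(u_i+u_i^7)\bigm|(s_l)\bigr]\le C\gamma(s_i),\qquad
\gamma(s)=\begin{cases}s^{-2},&s\ge1,\\(1+|\ln s|)^7,&s<1.\end{cases}
$$

The function $\gamma$ is integrable. Together with (12) we obtain

$$
E\Bigl[\mathbf 1_{\mathcal G}\sum_iu_i^7\Bigr]\le Cm,\qquad E\Bigl[\mathbf 1_{\mathcal G}\sum_iu_i\Bigr]\le m\Bigl(\frac{\sigma^2}K+C\int_{s\notin[1/T,T]}\gamma(s)\,ds\Bigr).
$$

By the Cauchy–Schwarz inequality, $\limsup_d m^{-1}E[\mathbf 1_{\mathcal G}\sum_iu_i^4]$ tends to zero as $K,T\to\infty$. Markov's inequality and (11) finish the proof. □

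**Theorem 3.6** *If $(h_d)$ is admissible with limit $h$, then $E|V(h_d)-\kappa(h)|\to0$.*

*Suppose also that each $h_d$ is strictly increasing and that $\kappa(h)=\mu_h(\sigma)$ for some $\sigma>0$. Let $\pi$ be the probability density on $(0,\infty)$ proportional to $\psi_1((\kappa(h)-h(s))/\sigma)$. Then, for the MAP with costs $h_d(S_\tau)$ and every fixed $t>0$,*

$$
E[X_{(\lceil tD\rceil)}]\to h(t),\qquad w(\lceil tD\rceil)\to\int_0^t\pi(s)\,ds\quad\text{in probability.}
$$

**Proof:** The first claim follows from Propositions 3.2 and 3.5, since $|u|=u+2u_-$.

Let $\alpha=\lceil tD\rceil$, and let $S_{(\alpha)}$ be the $\alpha$-th smallest of the times $S_\tau$ on one level. It is a sum of independent exponential variables with rates $D(1-l/n^{d-1})$, for $0\le l<\alpha$. So $S_{(\alpha)}\to t$ in probability, and both $S_{(\alpha)}$ and $\ln S_{(\alpha)}$ are bounded in $L^2$. Admissibility gives $Eh_d(S_{(\alpha)})\to h(t)$.

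Let $x^*\in\mathcal X$ be the optimal relaxed solution, multiplied by $D$ and placed on the first arrivals. For a bounded continuous $f$ and a real $\varepsilon$, the sequence $h_d+\varepsilon f$ is admissible. Therefore

$$
\frac\varepsilon m\sum_if(s_i)x_i^*\ \ge\ V(h_d+\varepsilon f)-V(h_d)\ \longrightarrow\ \kappa(h+\varepsilon f)-\kappa(h)\ \ge\ \mu_{h+\varepsilon f}(\sigma)-\mu_h(\sigma).
$$

Implicit differentiation of $J=1$ shows that the last difference is $\varepsilon\int f\pi+o(\varepsilon)$. Letting $\varepsilon\to0$ from both sides, we find that $m^{-1}\sum_if(s_i)x_i^*\to\int f\pi$ in probability. So for every $t'$, the fraction of the weight at times up to $t'$ tends to $\int_0^{t'}\pi$.

Finally, each level carries exactly the fraction $1/n$ of the weight. For fixed $\eta>0$, the expected fraction of levels with $|S_{(\alpha)}-t|>\eta$ tends to zero. This gives the limit of $w(\alpha)$. □

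## 4 Relaxed Optimal Costs of Exponentially and Uniformly Distributed MAPs

For these two distributions the limit function is $h(s)=s$.

**Proof of Theorem 1.1:** Exponential costs can be written as $c_\tau=pS_\tau$. With $h_d(s)=s$ we get $z_{LP}=npV_d$, and $np=d(n-1)n^{1-d}$. Since $\psi_k'=k\psi_{k-1}$ for $k\ge2$,

$$
J(\mu,\sigma)=\frac\sigma3\,\psi_3(\mu/\sigma).
$$

In terms of $u=\mu/\sigma$, the equation $J=1$ reads $\mu=3u/\psi_3(u)$. The derivative of this function has the sign of

$$
\psi_3(u)-3u\psi_2(u)=2\bigl((1-u^2)\varphi(u)-u^3\Phi(u)\bigr).
$$

This expression is positive at $0$ and negative at $1$, and its derivative is $-6u\psi_1(u)$. So it has a unique positive root $\theta$. Hence $\kappa(h)=3\theta/\psi_3(\theta)=1/\psi_2(\theta)=\kappa$, attained at $\sigma=\kappa/\theta$. Moreover,

$$
\int_0^t\pi(s)\,ds=1-\frac{\psi_2(\theta-t/\sigma)}{\psi_2(\theta)} .
$$

Theorem 3.6 now gives all the claims for exponential costs.

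Uniform costs can be written as $c_\tau=1-e^{-pS_\tau}$. The functions

$$
h_d(s)=\max\{(1-e^{-ps})/p,\ \ln s\}
$$

are strictly increasing, and they are admissible with the same limit $h(s)=s$. Since $(1-e^{-ps})/p\ge\frac12\min(s,1/p)$, the first term is the larger one for all $s\le n^{2d}$ when $d$ is large. Every $S_\tau$ is at most $n^{2d}$, except with probability at most $n^d\exp(-mn^d)$. Thus w.h.p. $c_\tau=p\,h_d(S_\tau)$ for all $\tau$, and the limits in probability carry over. The limits in mean follow by uniform integrability, because $0\le c_\tau\le p\,h_d(S_\tau)$ always. □

## 5 Relaxed Optimal Costs of Normally Distributed MAPs

After centering and scaling, the lower tail of the normal distribution leads to $h(s)=\ln s$.

**Proof of Theorem 1.2:** Let $Z(t)=\Phi^{-1}(1-e^{-t})$ and $c_\tau=Z(pS_\tau)$. As $t\to0$ we have $Z(t)\sim-\sqrt{2\ln(1/t)}$. Put

$$
b=-Z(p)\sim\sqrt{2d\ln n},\qquad h_d(s)=b\,(Z(ps)+b).
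$$

Then $c_\tau=-b+h_d(S_\tau)/b$ and $z_{LP}=n(-b+V_d/b)$.

We check admissibility for large $d$. We have $h_d(1)=0$ and $s\,h_d'(s)=b\,R(Z(ps))$, where

$$
R(u)=-\frac{(1-\Phi(u))\ln(1-\Phi(u))}{\varphi(u)} .
$$

The function $R$ is positive and continuous. It satisfies $R(u)\sim1/|u|$ as $u\to-\infty$ and $R(u)\sim u/2$ as $u\to+\infty$. Hence $s\,h_d'(s)$ is bounded above for $s\le1$, is bounded away from zero for $s\ge1$, and tends to $1$ uniformly on compact sets. The normal hazard rate is increasing, so $Z$ is concave and $h_d(s)\le h_d'(1)(s-1)$. Thus $(h_d)$ is admissible with limit $\ln s$.

Since $\int_0^\infty(y-\ln s)_+^2\,ds=2e^y$, we have

$$
J(\mu,\sigma)=\frac2{\sigma^2}\,e^{\mu+\sigma^2/2},\qquad\mu_h(\sigma)=\ln\frac{\sigma^2}2-\frac{\sigma^2}2 .
$$

The maximum is $\kappa(h)=-1$, attained at $\sigma=\sqrt2$. The function $E(\sqrt2g-1-\ln s)_+$ has integral $Ee^{\sqrt2g-1}=1$, so it is the density $\pi$. Theorem 3.6 gives the limit of $w$, together with

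$$
E\bigl|z_{LP}+n(b+1/b)\bigr|=o(n/b),\qquad E[X_{(\lceil tD\rceil)}]=-b+\frac{\ln t+o(1)}b .
$$

Finally, $\Phi^{-1}(p/e)=Z(ps)$ for some $s=1/e+o(1)$, and this equals $-b-(1+o(1))/b$. The remaining claims follow. □

## 6 Conclusion

As $d\to\infty$, the expression $nE[X_{(\alpha)}]$ gives the mean relaxed optimum of the random axial MAP for an $\alpha$ that is linear in $d$, whatever the size of $n$. The ratio $\alpha/(d(1-1/n))$ tends to $0.8014\ldots$ for exponential and uniform costs, and to $1/e$ for normal costs. The limits of $w$ show how much of the optimal fractional solution is retained when each level of the index tree is cut to a given multiple of $d$ nodes.

Our method does not give the exact constant for a fixed $d\ge3$ as $n\to\infty$. For $d=2$ and exponential costs, the corresponding constant is $\pi^2/12=0.8224\ldots$, which is already close to $\kappa$. We do not know whether the constants for intermediate dimensions decrease from one value to the other.
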